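\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}

\title[Tangential boundary data assimilation for generic forces]{Data Assimilation for the 2D Navier--Stokes Equations by Dynamic Tangential Boundary Feedback: Arbitrary Viscosity and Generic Forces}
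\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Data assimilation; two-dimensional Navier--Stokes equations; Navier-slip boundary conditions; tangential boundary feedback; unique continuation}
\subjclass[2020]{Primary 35Q30; Secondary 93C20, 93B05, 93B07, 93D15}

\begin{abstract}
A two-dimensional Navier--Stokes flow with Navier-slip boundary conditions is observed through finitely many functionals of its tangential velocity on an arbitrary open part $\Gamma$ of the boundary. A second flow is corrected only by a finite-dimensional tangential stress on $\Gamma$. Del Sarto and Priyasad proved that a static feedback synchronises the two flows under a smallness condition. We remove that condition for generic time-independent forces, using the same sensors and actuators and a dynamic feedback. At any viscosity, for reference flows and initial guesses in any given energy ball, sufficiently strong feedback and sufficiently fine observations give synchronisation at any prescribed exponential rate. If the Navier-slip form is coercive, one choice of parameters serves all initial data. The exceptional forces lie in two meagre linear subspaces of $L^2$, and generic smooth forces are covered as well. On the disc we exhibit a force for which no method can succeed. The feedback is defined by minimisation problems, and its thresholds are not explicit.
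\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Assimilation through the Navier-slip law}
Let $\Omega\subset\R^2$ be smooth, bounded and connected, with outward normal $n$ and unit tangent $\tau$, and let $\Gamma\subset\partial\Omega$ be non-empty and relatively open. Fix a viscosity $\nu>0$, a friction coefficient $\alpha\ge0$ and a time-independent force $g\in L^2(\Omega;\R^2)$. The reference flow solves
\begin{equation}\label{eq:ref}
\left\{\begin{aligned}
&\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=g,\quad \nabla\cdot u=0&&\text{in }\Omega,\\
&u\cdot n=0,\quad (2\nu D(u)n)_\tau+\alpha u_\tau=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
where $D(u)$ is the symmetric gradient and $u_\tau=u\cdot\tau$. Its initial value $u_0$ is unknown. What is measured is
$$
y_\delta(t)=P_\delta T_\Gamma u(t),\qquad T_\Gamma u:=u_\tau|_\Gamma,
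$$
where $P_\delta$ maps $L^2(\Gamma)$ to a finite-dimensional Hilbert space $Y_\delta$. The assimilated flow starts from a guess $v_0$ and solves
\begin{equation}\label{eq:da}
\left\{\begin{aligned}
&\partial_tv-\nu\Delta v+(v\cdot\nabla)v+\nabla\pi=g,\quad \nabla\cdot v=0&&\text{in }\Omega,\\
&v\cdot n=0,\quad (2\nu D(v)n)_\tau+\alpha v_\tau=\mathbf 1_\Gamma P_\delta^*h&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
The problem is to compute $h(t)\in Y_\delta$ from past measurements so that $v-u$ decays exponentially.

Del Sarto and Priyasad \cite{DP} introduced this setting, with the static law $h=-\mu(P_\delta T_\Gamma v-y_\delta)$. Their main theorem \cite[Theorem 1.3]{DP} gives synchronisation under a condition which implies
\begin{equation}\label{eq:small}
\limsup_{t\to\infty}\frac1t\int_0^t\|D(u(s))\|_{L^2(\Omega)}^2\,ds\le C(\Omega,\Gamma)\,\nu^2,
\end{equation}
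and the rate it provides is at most $C(\Omega,\Gamma)\nu$. It is therefore a result for flows of small Reynolds number. We keep the data $y_\delta$ and the system \eqref{eq:da}, change the rule that produces $h$, and remove both restrictions for generic $g$.

\subsection{Related works and contribution}
The nudging method of Azouani, Olson and Titi \cite{AOT} needs no smallness, but it observes and forces the flow throughout the domain. Biswas, Bradshaw and Jolly \cite{BBJ} obtained approximate recovery from a subdomain. Huang, Huang, Liu and Zhuo \cite{HHLZ} proved semiglobal exponential tracking of a known smooth three-dimensional flow with localised interior sensors and actuators. Our feedback couples variational assimilation \cite{LDT} with model predictive control. It is a standard principle that such a loop converges under suitable detectability and stabilisability estimates, see \cite{RMD}. Our contribution is to prove these estimates for \eqref{eq:ref}--\eqref{eq:da}. There are two obstacles.

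The first is that the pressure is not observed. If two solutions of \eqref{eq:ref} have the same tangential trace, their difference vanishes on $\Gamma$ with its gradient. Unique continuation from the boundary requires the full stress in addition \cite{BCD}. The same gap explains the auxiliary interior control in the tangential stabilisation theory of \cite[Appendix C]{LPT}. We show that the roughness of a generic force supplies the missing Cauchy datum. The argument is akin to the principle that singular coefficients always scatter \cite{BPS}.

The second is that a large error has to be removed although no fluid may cross the wall. The global controllability results for Navier-slip walls of Coron \cite{Coron} and of Coron, Marbach and Sueur \cite{CMS} use a normal flux or an interior force. For no-slip walls, Liao, L\"u, Wang and Zhang \cite{LLWZ} used oscillating boundary layers to control the flow by the normal velocity alone. Huang, Liu, Zhang and Zhuo \cite{HLZZ} treated tangential velocity controls for unforced three-dimensional no-slip flows, by making boundary waves produce an effective normal flux. We need a statement for forced planar flows with slip and a stress control, and we prove it in full. The proof uses the return method of \cite{Coron}, the well-prepared dissipation of \cite{CMS}, the transport of one-forms and the splitting of a large layer into small ones as in \cite{LLWZ}, and the effective-flux idea found in \cite{HLZZ}.

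\subsection{Main results}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, with a subscript $\Gamma$ for those of $L^2(\Gamma)$. Let $H$ be the space of divergence-free $L^2$ fields tangent to $\partial\Omega$, let $V=H\cap H^1$, and let $B_R=\{z\in H:\|z\|\le R\}$. Throughout, the observations satisfy the hypothesis of \cite{DP}.

\begin{asu}[Dense boundary observations]\label{asu}
The linear maps $P_\delta:L^2(\Gamma)\to Y_\delta$ have norm at most $C_P$, and $\|P_\delta f\|_{Y_\delta}\to\|f\|_\Gamma$ as $\delta\to0$ for each $f\in L^2(\Gamma)$.
\end{asu}

Let $S_t(z,f)$ be the solution of \eqref{eq:da} with initial value $z$ and with a stress $f$ in place of $P_\delta^*h$. Put $S_tz=S_t(z,0)$ and
$$
\cY_\delta:=L^2(0,1;Y_\delta),\qquad \cO_\delta z:=\bigl(t\mapsto P_\delta T_\Gamma S_tz\bigr)\in\cY_\delta .
$$
Our first result takes the place of the spectral gap in \cite{DP}.

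\begin{thm}[Generic detectability and stabilisability]\label{thm:ineq}
For each integer $k\ge0$ there are meagre linear subspaces $\cX_1^k,\cX_2^k$ of $H^k(\Omega;\R^2)$, depending only on $\Omega,\Gamma,k$, with the following property. Let $\nu>0$, $\alpha\ge0$, and let Assumption \ref{asu} hold. There is a set $\cG\subset L^2(\Omega;\R^2)$ which contains $H^k\setminus(\cX_1^k\cup\cX_2^k)$ for every $k$, and a dense $G_\delta$ subset of $C^\infty(\overline\Omega;\R^2)$, such that for $g\in\cG$ and $R,\theta>0$ there are $K,\delta_0>0$ for which, whenever $0<\delta\le\delta_0$ and $z,\tilde z\in B_R$:
\begin{enumerate}[(i)]
\item $\|S_1z-S_1\tilde z\|\le\theta\|z-\tilde z\|+K\|\cO_\delta z-\cO_\delta\tilde z\|_{\cY_\delta}$;
\item some $h\in\cY_\delta$ satisfies $\|h\|_{\cY_\delta}\le K\|z-\tilde z\|$ and $\|S_1(z,P_\delta^*h)-S_1\tilde z\|\le\theta\|z-\tilde z\|$.
\end{enumerate}
\end{thm}

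The feedback depends on a strength $\mu>0$ and a radius $R$, and it stores a forecast $z_j$ of $u(j)$. Set $z_0=v_0$. For $j=0,1,\dots$ choose any minimisers
\begin{align}
h_j&\in\operatorname*{argmin}_{h\in\cY_\delta}\ \Bigl(\|h\|_{\cY_\delta}^2+\mu\|S_1(v(j),P_\delta^*h)-S_1z_j\|^2\Bigr),\label{eq:law1}\\
\hat z_j&\in\operatorname*{argmin}_{z\in B_R}\ \Bigl(\|z-z_j\|^2+\mu\|\cO_\delta z-y_\delta(j+\cdot)\|_{\cY_\delta}^2\Bigr).\label{eq:law2}
\end{align}
Use $h(t)=h_j(t-j)$ in \eqref{eq:da} for $j<t<j+1$, and put $z_{j+1}=S_1\hat z_j$. The law is causal, since $h_j$ depends only on measurements made before time $j$. The flow $v$ is never reset.

\begin{thm}[Synchronisation without smallness]\label{thm:main}
Let $\nu>0$, $\alpha\ge0$ and $g\in\cG$, and let $R,\gamma>0$ be arbitrary. There are $\mu_0,\delta_0,C>0$ such that, for all $\mu\ge\mu_0$ and $0<\delta\le\delta_0$, every solution $u$ of \eqref{eq:ref} with values in $B_R$, and every $v_0\in B_R$, the solution of \eqref{eq:da}, \eqref{eq:law1}, \eqref{eq:law2} satisfies
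$$
\|v(t)-u(t)\|+\|h\|_{L^2(t,\infty;Y_\delta)}\le C\sqrt\mu\,e^{-\gamma t}\|v_0-u_0\|\qquad\text{for all }t\ge0 .
$$
\end{thm}

Let $a(z,\phi)=2\nu(D(z),D(\phi))+\alpha\int_{\partial\Omega}z_\tau\phi_\tau$. This form is coercive on $V$ unless $\alpha=0$ and $V$ contains a non-zero rigid motion \cite[Appendix A]{DP}.

\begin{cor}[All initial data]\label{cor}
Suppose that $a(z,z)\ge\lambda_0\|z\|^2$ on $V$ with $\lambda_0>0$. Let $g\in\cG$, $R>\|g\|/\lambda_0$ and $\gamma>0$. There are $\mu_0,\delta_0>0$ such that, for $\mu\ge\mu_0$, $0<\delta\le\delta_0$ and all $u_0,v_0\in H$, we have $\|v(t)-u(t)\|=O(e^{-\gamma t})$ as $t\to\infty$.
\end{cor}

Some forces have to be excluded in general, whatever the algorithm.

\begin{prop}[An exceptional force]\label{prop:counter}
Let $\Omega$ be the unit disc, $\nu>0$ and $\alpha\ge0$. For some smooth $g$, system \eqref{eq:ref} has two distinct steady solutions that vanish on $\partial\Omega$, and hence produce identical data.
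\end{prop}

The problems \eqref{eq:law1}--\eqref{eq:law2} need not be convex, and $\mu_0,\delta_0$ come from compactness arguments. We make no claim about the static law outside the regime of \cite{DP}. Inside that regime, the theorem of \cite{DP} needs neither genericity nor a bound on $u$.

\subsection{Organisation of the paper}
Section \ref{sec:setting} records the energy and compactness estimates. Section \ref{sec:uc} proves unique continuation for generic forces, and Section \ref{sec:steer} proves global approximate controllability by a tangential stress. The two theorems and the corollary are deduced in Section \ref{sec:sync}. The appendix proves two regularity lemmas and Proposition \ref{prop:counter}.

\section{Functional setting and difference equations}\label{sec:setting}

\subsection{Weak solutions and compactness}
Set $b(u,z,\phi)=((u\cdot\nabla)z,\phi)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and
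$$
\cW_T=L^2(0,T;V)\cap H^1(0,T;V'),\qquad\cF_T=L^2(0,T;L^2(\Gamma)).
$$
We use Korn's inequality $\|z\|_{H^1}^2\le C(\|z\|^2+a(z,z))$ and Ladyzhenskaya's inequality without comment. For $z\in H$ and $f\in\cF_T$, the field $v=S_\cdot(z,f)$ is the unique element of $\cW_T$ with $v(0)=z$ and
$$
\langle v',\phi\rangle+a(v,\phi)+b(v,v,\phi)=(g,\phi)+(f,T_\Gamma\phi)_\Gamma\qquad(\phi\in V).
$$
It is constructed by the Galerkin method, as in \cite{DP}. The energy estimates give, for $0\le t\le1$,
\begin{equation}\label{eq:lip}
\|S_tz\|\le\|z\|+\|g\|,\qquad \|S_t(z,f)-S_t\tilde z\|\le L\bigl(\|z-\tilde z\|+\|f\|_{\cF_1}\bigr),
\end{equation}
where $L$ depends on the data only through bounds for $\|\tilde z\|$ and $\|g\|$. If $w$ is the difference of $S_\cdot(z,f)$ and $S_\cdot\tilde z$, and $U$ is their mean, then
\begin{equation}\label{eq:lin}
\langle w',\phi\rangle+a(w,\phi)+b(U,w,\phi)+b(w,U,\phi)=(f,T_\Gamma\phi)_\Gamma\qquad(\phi\in V).
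\end{equation}
This linear equation is well posed in $\cW_1$, uniformly for $U$ in bounded subsets of $\cW_1$.

We say that a sequence \emph{converges well} if it converges weakly in $\cW_1$, and strongly in $C([t_0,1];H)\cap L^2(t_0,1;V)$ for every $t_0>0$. The embedding $\cW_1\subset L^2(0,1;H^{3/4})$ is compact, so the traces then converge strongly in $\cF_1$.

\begin{lem}[Weak-to-strong continuity]\label{lem:comp}
If $g_j\to g$ in $L^2$, $z_j\rightharpoonup z$ in $H$ and $f_j\rightharpoonup f$ in $\cF_1$, then $v_j=S_\cdot(z_j,f_j)$, computed with the force $g_j$, converges well to $v=S_\cdot(z,f)$. Solutions of \eqref{eq:lin} converge well if their drifts converge well and their initial values and stresses converge weakly.
\end{lem}

\begin{proof}
The sequence is bounded in $\cW_1$. The compact embedding above lets us pass to the limit in the equation, and uniqueness identifies the limit. Any subsequence has a further subsequence with $v_j(t_1)\to v(t_1)$ in $H$ for some $t_1\in(0,t_0)$. Apply the energy estimate to $v_j-v$ on $[t_1,1]$. The source $(g_j-g,v_j-v)+(f_j-f,T_\Gamma(v_j-v))_\Gamma$ tends to zero in $L^1(0,1)$, which gives the strong convergence. For \eqref{eq:lin} there is one more source. Its norm in $L^2(t_1,1;V')$ is at most $C\|U_j-U\|_{L^4}\|w\|_{L^4}\to0$, with norms over $(t_1,1)\times\Omega$.
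\end{proof}

By this lemma and the direct method, the minimisers in \eqref{eq:law1} and \eqref{eq:law2} exist.

\subsection{Regularity at positive times}
Put
$$
N_1(U,w)=(U\cdot\nabla)w+(w\cdot\nabla)U,\qquad N_2(U,w)=-2D(w)U,
$$
so that $(N_1(U,w),\phi)=(w,N_2(U,\phi))$ for $U,w,\phi\in V$. For $l=1,2$ we consider
\begin{equation}\label{eq:hom}
\langle w',\phi\rangle+a(w,\phi)+(N_l(U,w),\phi)=0\qquad(\phi\in V,\ 0<t<1).
\end{equation}
Solutions are taken in $L^2(I;V)\cap H^1(I;V')$ for all intervals $I\Subset(0,1)$. Define $Gg\in V$, independently of $\nu$ and $\alpha$, by
$$
2(D(Gg),D(\phi))+(Gg,\phi)=(g,\phi)\qquad(\phi\in V).
$$
The operator $G$ is bounded from $H^k$ to $H^{k+2}$. For $g\in H^k$, we call $U$ a \emph{$g$-drift} if
$$
U\in C^\infty((0,1);V\cap H^{k+2})\quad\text{and}\quad\nu U(t)-Gg\in H^{k+3}\text{ for all }t .
$$
Thus the roughest part of a $g$-drift is determined by the force. Means of $g$-drifts are $g$-drifts, and so is $U(1-\cdot)$. The next lemma is proved in the appendix.

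\begin{lem}[Smoothing]\label{lem:reg}
Let $g\in H^k$. For every $z\in H$, the solution $S_\cdot z$ belongs to $C^\infty((0,\infty);H^{k+2})$ and is a $g$-drift. If $U$ is a $g$-drift, every solution of \eqref{eq:hom} belongs to $C^\infty((0,1);H^{k+3})$.
\end{lem}

\section{Unique continuation generated by rough forcing}\label{sec:uc}

In this section $k\ge0$ and $l\in\{1,2\}$ are fixed, and $Q=Q_l:=\curl N_l$.

\subsection{Expansions at a boundary point}
Given $x_0\in\Gamma$, take positively oriented Cartesian coordinates $(x,y)$ centred at $x_0$ in which $\Omega$ is locally $\{y>\varrho(x)\}$, with $\varrho(0)=\varrho'(0)=0$. Put $z=x+iy$ and $\Omega_r=\Omega\cap\{|z|<r\}$. We write $F=O_j(r^s)$ if
$$
\sum_{m\le j}r^{m-1}\|\nabla^mF\|_{L^2(\Omega_r)}\le Cr^s\qquad\text{for small }r .
$$
Let $\cT_j^s$ consist of the functions in $H^j(\Omega)$ that differ from a polynomial by such a term. Multiplication by a polynomial vanishing to order $m$ at the origin maps $\cT_0^s$ into $\cT_0^{s+m}$. Taylor's formula and the embeddings $H^2\subset C^{1/2}$, $H^1\subset L^4$ give
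\begin{equation}\label{eq:emb}
H^m\subset\cT_m^{m-3/2}\qquad(m\ge2).
\end{equation}
Each term of $Q(U,w)$ has the form $\nabla^jU\,\nabla^{2-j}w$. The rescaled Sobolev inequalities therefore show that
\begin{equation}\label{eq:prod}
U=O_2(r^s),\quad w=O_2(r^{s'})\quad\Longrightarrow\quad Q(U,w)=O_0(r^{s+s'-2}).
\end{equation}
We also need the following estimate, whose proof is in the appendix.

\begin{lem}[Pointwise Schauder estimate]\label{lem:schauder}
Let $w\in V\cap H^3$ vanish on $\Gamma$, and let $s>-1$ not be an integer. If $\Delta\curl w\in\cT_0^s$, then $w\in\cT_3^{s+3}$. The bounds for the polynomial and the remainder depend only on those for $\Delta\curl w$ and on $\|w\|_{H^3}$, locally uniformly in $x_0\in\Gamma$.
\end{lem}

Choose a smooth cut-off $\chi$ equal to one near the origin. Take its support so small that it meets $\partial\Omega$ only in an arc of $\Gamma$ given by the graph of $\varrho$, and that $|z+i\eps|\ge c(|z|+\eps)$ on $\Omega\cap\operatorname{supp}\chi$. Define
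$$
I_\eps(F)=\int_\Omega\frac{\chi F}{(z+i\eps)^{k+5}},\qquad0<\eps<1 .
$$

\begin{lem}[A singular integral]\label{lem:I}
If $F\in\cT_0^{k+5/2}$, then $I_\eps(F)=O(\eps^{-1/2})$.
\end{lem}

\begin{proof}
If $F=O_0(r^{k+5/2})$, a dyadic decomposition bounds the integral by $C\sum_{j\ge0}(2^j\eps)^{-1/2}$. Now let $F$ be a polynomial. The field $\partial_x+\varrho'(x)\partial_y$ is tangent to $\partial\Omega$ and maps $z$ to $1+i\varrho'\ne0$. Integrating by parts along it $k+4$ times leaves the integral of a bounded function against $(z+i\eps)^{-1}$, which is $O(1)$.
\end{proof}

\subsection{The exceptional forces}
Let $w_*=(y^2,0)$ and $\Lambda_\eps(U)=I_\eps(y\,Q(U,w_*))$. We call $g\in H^k$ \emph{regular at $x_0$} if
$$
\sup_{0<\eps<1}\eps^{1/2}|\Lambda_\eps(Gg)|<\infty .
$$
Let $\cX_l^k$ be the set of $g\in H^k$ that are regular at every point of some dense open subset of $\Gamma$. This is a linear subspace, and it does not depend on $\nu$ or $\alpha$.

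\begin{lem}[Generic forces are not regular]\label{lem:meagre}
The subspace $\cX_l^k$ is meagre in $H^k$.
\end{lem}

\begin{proof}
Each of its elements is regular at some point of a fixed countable dense subset of $\Gamma$. By the Banach--Steinhaus theorem it suffices to show, for each $x_0$, that the functionals $g\mapsto\eps^{1/2}\Lambda_\eps(Gg)$ have unbounded norms on $H^k$. For divergence-free $U$,
$$
Q_1(U,w_*)=y^2\Delta U_2-2U_2,\qquad Q_2(U,w_*)=2U_2+4y\,\partial_yU_2 .
$$
Take a real $\beta\in C_c^\infty(\{y>0\})$, and put $U^\eps=\eps^{k+1}(\nabla^\perp\beta)(\cdot/\eps)$ and $g^\eps=U^\eps-\Delta U^\eps$. For small $\eps$ these fields are compactly supported in $\Omega$, the forces $g^\eps$ are bounded in $H^k$, and $Gg^\eps=U^\eps$. With $F(z)=(z+i)^{-k-5}$, scaling and integration by parts give
$$
\Lambda_\eps(U^\eps)=\frac1\eps\int K_l\,\partial_x\beta,\qquad K_1=4yF+6iy^2F',\quad K_2=-6yF-4iy^2F' .
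$$
Since $\partial_xK_l\not\equiv0$, the integral is non-zero for a suitable $\beta$.
\end{proof}

\subsection{Recovery of the missing Cauchy datum}
We use Fabre's interior theorem \cite[Theorem 1.4]{Fabre} in the following form. Let $\Omega'$ be open and connected, let $I$ be an open interval, and let $(w,\pi)\in L^2(I;H^1(\Omega'))\times L^2(I\times\Omega')$ solve
$$
\partial_tw_j-\nu\Delta w_j+\sum_{m,m'}\bigl(a^j_{mm'}\partial_mw_{m'}+\partial_m(b^j_{mm'}w_{m'})\bigr)+\partial_j\pi=0,\qquad\nabla\cdot w=0,
$$
with bounded coefficients. If $w$ vanishes on $I\times\omega$ for a non-empty open $\omega\subset\Omega'$, then $w=0$. Both $N_1=\nabla\cdot(U\otimes w+w\otimes U)$ and $N_2$ have this form when $U$ is bounded.

\begin{prop}[Unique continuation from the tangential trace]\label{prop:uc}
Let $g\in H^k\setminus\cX_l^k$ and let $U$ be a $g$-drift. If $w$ solves \eqref{eq:hom} and $T_\Gamma w=0$ on $(0,1)$, then $w=0$.
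\end{prop}

\begin{proof}
By Lemma \ref{lem:reg}, $w\in C^\infty((0,1);H^{k+3})$. On $\Gamma$ we have $w=0$, hence $\partial_\tau w=0$. Incompressibility then gives $n\cdot\partial_nw=0$, and the Navier condition gives $\tau\cdot\partial_nw=0$. Thus $w$ and $\nabla w$ vanish on $\Gamma$, as do their time derivatives. Moreover,
\begin{equation}\label{eq:vort}
\nu\Delta\curl w=\curl w_t+Q(U,w).
\end{equation}
In Steps 1 and 2 we fix $t\in(0,1)$ and $x_0\in\Gamma$.

\emph{Step 1: expansion of $w$.} By \eqref{eq:emb}, $U,U_t\in\cT_2^{k+1/2}$ and $w,w_t,w_{tt}\in\cT_3^{k+3/2}$. Suppose that $w=p+O_3(r^s)$ with a polynomial $p$ and $s>1$. Then $p$ vanishes to second order at the origin. Since $U=O_2(1)$, \eqref{eq:prod} gives
\begin{equation}\label{eq:split}
Q(U,p)\in\cT_0^{k+1/2},\qquad Q(U,w-p)=O_0(r^{s-2}).
\end{equation}
The same holds with $U_t$ in place of $U$, or $w_t$ in place of $w$. Taking $s=k+3/2$, we see that the right-hand side of \eqref{eq:vort} and its time derivative lie in $\cT_0^{k-1/2}$. Lemma \ref{lem:schauder} yields $w,w_t\in\cT_3^{k+5/2}$. A second application of \eqref{eq:split} and of that lemma yields $w=p+O_3(r^{k+7/2})$.

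In particular $|\nabla(w-p)|\le C|z|^{5/2}$. As $\nabla w=0$ on $\Gamma$, we get $\partial_x\nabla p(0)=0$. As $\nabla\cdot w=0$, the quadratic part of $p$ is then $c\,w_*$ for a number $c=c(x_0,t)$. The polynomial $p-cw_*$ vanishes to third order, so \eqref{eq:prod} and \eqref{eq:vort} give
\begin{equation}\label{eq:lead}
\nu\Delta\curl w-c\,Q(U,w_*)\in\cT_0^{k+3/2}.
\end{equation}
By the rescaled trace inequality, the mean of $|\nabla^2w-c\nabla^2w_*|^2$ over $\Gamma\cap\{|z|<r\}$ is $O(r)$, locally uniformly in $x_0$. By Campanato's criterion the trace of $\nabla^2w(t)$ is continuous on $\Gamma$. It vanishes at $x_0$ exactly when $c(x_0,t)=0$.

\emph{Step 2: if $c\ne0$, then $g$ is regular at $x_0$.} On $\partial\Omega$ we have $y=O(x^2)$ and $z=x+O(x^2)$. We can therefore choose $c_2,\dots,c_{k+4}\in\C$ successively so that
$$
\eta:=y+\sum_{j=2}^{k+4}c_jz^j=O(|z|^{k+5})\quad\text{on }\partial\Omega .
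$$
The function $\Phi=\chi\eta(z+i\eps)^{-k-5}$ is bounded on $\partial\Omega$ uniformly in $\eps$. It is biharmonic near the origin, where $\chi=1$, so $\Delta^2\Phi$ is uniformly bounded in $\Omega$. Write $w=\nabla^\perp\psi$ locally, with $\psi=0$ on the boundary arc. Since $\psi\in H^4$ and $\psi,\nabla\psi,\Delta\psi$ vanish on that arc, Green's formula gives
$$
I_\eps(\eta\,\Delta\curl w)=\int_\Omega\psi\,\Delta^2\Phi+\int_{\partial\Omega}\Phi\,\partial_n\Delta\psi=O(1).
$$
Multiply \eqref{eq:lead} by $\eta$, and note that $(\eta-y)Q(U,w_*)\in\cT_0^{k+5/2}$. Lemma \ref{lem:I} then gives $c\,\Lambda_\eps(U)=O(\eps^{-1/2})$. The field $Z=\nu U-Gg$ belongs to $H^{k+3}$, so $yQ(Z,w_*)\in\cT_0^{k+5/2}$ by \eqref{eq:emb} and \eqref{eq:prod}. Hence $\Lambda_\eps(Z)=O(\eps^{-1/2})$, and $c\,\Lambda_\eps(Gg)=O(\eps^{-1/2})$ as claimed.

\emph{Step 3: extension by zero.} The set of $x_0\in\Gamma$ such that $c(x_0,t)\ne0$ for some $t$ is open, and $g$ is regular at all its points. It is not dense, because $g\notin\cX_l^k$. Thus $w,\nabla w,\nabla^2w$ vanish on some open arc $\Gamma'$ for all $t$. The pressure gradient $\nabla\pi=\nu\Delta w-w_t-N_l(U,w)$ lies in $H^1$ and has zero trace on $\Gamma'$, so we may normalise $\pi=0$ there. Extend $w$ and $\pi$ by zero to the union of $\Omega$ with a small disc centred on $\Gamma'$, and extend $U$ as an $H^2$ field. The equation holds in the enlarged domain. Fabre's theorem on each $I\Subset(0,1)$ gives $w=0$.
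\end{proof}

\section{Steering by a tangential boundary stress}\label{sec:steer}

The result of this section holds for every force.

\begin{prop}[Global approximate controllability]\label{prop:steer}
Let $g\in L^2$, $v_0,v_1\in H$ and $\eta>0$. There are $T\in(0,\eta)$ and $f\in\cF_T$ such that $\|S_T(v_0,f)-v_1\|<\eta$.
\end{prop}

We first allow fluid to cross $\Gamma$, and then remove the flux in finitely many steps.

\subsection{Trajectories with a prescribed flux}
In this section $x$ is arclength along the boundary and $y$ is the distance to it. The associated frame $(e_x,e_y)$ is positively oriented, and $\chi(y)$ is a collar cut-off equal to one near $y=0$. Fix an open arc $J$ with distinct end points and $\overline J\subset\Gamma$. For $q\in C_c^\infty((0,T)\times J)$, a field $U$ \emph{has flux $q$} if $U\in\nabla^\perp(\chi q)+\cW_T$. Its residual is
$$
\langle\cE(U),\phi\rangle=\langle U',\phi\rangle+a(U,\phi)+b(U,U,\phi)-(g,\phi)\qquad(\phi\in V).
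$$
The map $\cE$ is continuous from this affine space to $L^2(0,T;V')$. We call $U$ a \emph{$q$-trajectory} if $\cE(U)=T_\Gamma^*f$ for some $f\in\cF_T$. The $0$-trajectories are exactly the fields $S_\cdot(z,f)$.

\begin{lem}[Nudging towards an approximate solution]\label{lem:shadow}
Let $U\in C^2([0,T]\times\overline\Omega)$ have flux $q$. Suppose that $f_0\in\cF_T$, $m\ge0$ and non-negative $A_0,A_1\in L^1(0,T)$ satisfy, for almost all $t$ and all $r\in V$,
\begin{equation}\label{eq:shadow}
|b(r,U,r)|+|\langle\cE(U)-T_\Gamma^*f_0,r\rangle|\le a(r,r)+m\|T_\Gamma r\|_\Gamma^2+A_1\|r\|^2+A_0 .
\end{equation}
Then for each $v_0\in H$ there is a $q$-trajectory $v$ with $v(0)=v_0$ and
$$
\|v(T)-U(T)\|^2\le e^{2\|A_1\|_{L^1}}\bigl(\|v_0-U(0)\|^2+2\|A_0\|_{L^1}\bigr).
$$
\end{lem}

\begin{proof}
Let $m'=m+\|U\|_\infty$. The Galerkin method gives $r\in\cW_T$ with $r(0)=v_0-U(0)$ and $\cE(U+r)=T_\Gamma^*(f_0-m'T_\Gamma r)$. Subtract $\cE(U)$ and test with $r$. We have $b(r,r,r)=0$ and $b(U,r,r)=\frac12\int_J(U\cdot n)r_\tau^2$. Hence \eqref{eq:shadow} gives $\frac12\frac d{dt}\|r\|^2\le A_1\|r\|^2+A_0$. Take $v=U+r$.
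\end{proof}

Note that the size of $m$ does not enter the conclusion.

\subsection{Steering with a flux}
\begin{lem}[Return method]\label{lem:return}
For $v_0,v_1\in H$ and $\eta>0$ there are $T\in(0,\eta)$, a flux $q$ and a $q$-trajectory $v$ with $v(0)=v_0$ and $\|v(T)-v_1\|<\eta$.
\end{lem}

\begin{proof}
\emph{Step 1: a sweeping potential flow.} Push $\partial\Omega$ outwards over a compact sub-arc of $J$. This gives a smooth domain $\widetilde\Omega\supset\Omega$ with $O:=\widetilde\Omega\setminus\overline\Omega\neq\emptyset$. Let $\PP$ and $\widetilde\PP$ be the Helmholtz projections of $\Omega$ and $\widetilde\Omega$, and extend elements of $H$ by zero. Take a disc $B\Subset O$ and $F\in C_c^\infty(B;\R^2)$ with $\int F\ne0$, and write $\zeta=\widetilde\PP F=F+\nabla\vartheta$. The function $\vartheta$ is harmonic in the connected set $\widetilde\Omega\setminus\overline B$. It is not constant there, since otherwise $0=\int\zeta=\int F$. So $\nabla\vartheta\ne0$ almost everywhere in $\Omega$.

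Let $\Phi_\ell$, $\ell\in\R$, be the area-preserving flow of $\zeta$. Let $\Sigma$ be the relatively closed invariant set of points of $\widetilde\Omega$ whose orbits avoid $O$. Then
$$
0=\frac d{d\ell}\int_\Sigma\vartheta\circ\Phi_\ell=\int_\Sigma|\nabla\vartheta|^2,
$$
so $\Sigma$ is a null set. By density and a partition of unity there are $e_1,\dots,e_N\in C_c^\infty(\widetilde\Omega;\R^2)$ and $\ell_1,\dots,\ell_N\in\R$ with
$$
\Bigl\|\sum e_j-(v_1-v_0)\Bigr\|_{L^2(\widetilde\Omega)}<\eta/2,\qquad\Phi_{\ell_j}(\operatorname{supp}e_j)\subset O .
$$

\emph{Step 2: transport.} Choose $\ell\in C_c^\infty(0,1)$ equal to $\ell_j$ on an interval $I_j\Subset(0,1)$ for each $j$, and put $\lambda=\ell'$. Let $\rho_j(s)$ rise smoothly from $0$ to $1$ within $I_j$. Let $W_0\in C_c^\infty(\Omega;\R^2)$ be divergence-free; it will be chosen close to $v_0$. With the pull-back of one-forms $\Phi^*W=(\nabla\Phi)^T(W\circ\Phi)$, set
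$$
W(s)=\Phi_{-\ell(s)}^*\Bigl(W_0+\sum\rho_j(s)e_j\Bigr),\qquad s\ge0 .
$$
Then $\partial_sW+\lambda((\zeta\cdot\nabla)W+(\nabla\zeta)^TW)$ is supported in $O$. In $\Omega$ the matrix $\nabla\zeta$ is symmetric, so $\partial_sW+\lambda N_1(\zeta,W)=0$ there. For the same reason $N_1(\zeta,\cdot)$ maps gradients to gradients in $\Omega$.

\emph{Step 3: the boundary layer.} For the rest of this proof $(x,y)$ refer to $\partial\widetilde\Omega$. Since $\zeta$ is tangent and divergence-free,
$$
\zeta=(\zeta_0(x)+O(y))e_x-(y\zeta_0'(x)+O(y^2))e_y .
$$
Put $\mathfrak n(U)=(2\nu D(U)n+\alpha U)\cdot e_x$ on the boundary. Let $\beta(s,x,Y)$, $Y>0$, solve
\begin{equation}\label{eq:layer}
\beta_s+\lambda(\zeta_0\beta_x-Y\zeta_0'\beta_Y+\zeta_0'\beta)=\nu\beta_{YY},\qquad\nu\beta_Y|_{Y=0}=\lambda\,\mathfrak n(\zeta),\qquad\beta|_{s=0}=0 .
\end{equation}
To solve it, write $x=\Phi_{\ell(s)}(x')$, $\jmath=\partial x/\partial x'$ and $\beta=\jmath^{-1}\hat\beta(s,x',\jmath Y)$. Then $\hat\beta$ solves a Neumann problem for the heat equation with diffusivity $\nu\jmath(s,x')^2$. Thus $\beta$ is smooth and decreases rapidly in $Y$ with all its derivatives.

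Let $\Xi=\int_Y^\infty\beta$ and $\Xi_0=\Xi|_{Y=0}$. Integration of \eqref{eq:layer} in $Y$ gives
$$
\partial_s\Xi_0=-\ell'(s)\bigl(\zeta_0\partial_x\Xi_0+2\zeta_0'\Xi_0+\mathfrak n(\zeta)\bigr).
$$
So $\Xi_0$ depends on $s$ only through $\ell(s)$, and it vanishes whenever $\ell(s)=0$. After the support of $\ell$, the odd extension of $\Xi$ therefore solves the heat equation on the line, and it is a Schwartz function at $s=1$. Consequently, for $p\in\{2,\infty\}$ and all $m,j$,
\begin{equation}\label{eq:decay}
\sup_x\|\partial_x^m\partial_Y^j\Xi(s,x,\cdot)\|_{L^p}\le C_{m,j}(1+s)^{-1-\frac j2+\frac1{2p}} .
\end{equation}

\emph{Step 4: the approximate solution.} Let $Z=\nabla^\perp(\chi\Xi_0)$ and $\widetilde W=\widetilde\PP(W+Z)-Z$. Then $\widetilde W$ is divergence-free and differs from $W$ by a gradient. For $0\le t\le T:=\eps^{14/9}$ and $s=t/\eps^2$, define
$$
U=\eps^{-2}\lambda(s)\zeta+\widetilde W(s)+\xi,\qquad\xi=\nabla^\perp\bigl(\chi(y)\,\Xi(s,x,y/\eps)\bigr).
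$$
This field is smooth, divergence-free and tangent to $\partial\widetilde\Omega$, and it equals $W_0$ near $t=0$. The leading part of $\xi$ is $\eps^{-1}\chi\beta e_x$.

Consider $\partial_tU-\nu\Delta U+(U\cdot\nabla)U-g$ in $\Omega$. The terms involving only $\zeta$ are gradients. So is $\eps^{-2}(\partial_s\widetilde W+\lambda N_1(\zeta,\widetilde W))$, by Step 2. The other terms without $\xi$ are bounded in $L^2$. The terms with $\xi$ start at order $\eps^{-3}$. At this order the tangential component vanishes by \eqref{eq:layer}. The normal component is $2\eps^{-3}\chi\lambda\varkappa\zeta_0\beta$, where $\partial_xe_x=\varkappa e_y$, and it is the leading part of $-\nabla(2\eps^{-2}\chi\lambda\varkappa\zeta_0\Xi)$. What remains is bounded by $\eps^{-2}$ times profiles whose $L^2_Y$ norms are bounded uniformly in $(s,x)$. Here we use \eqref{eq:decay}; powers of $Y$ occur only for $s\le1$. Hence the whole expression is a gradient plus $O(\eps^{-3/2})$ in $L^2(\Omega)$.

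On $\partial\Omega\setminus J$ we have $n=-e_y$, and the Neumann condition in \eqref{eq:layer} gives $\mathfrak n(U)=O(\eps^{-1})$. We let $f_0$ be the boundary stress of $U$ on $J$. Then, for $r\in V$,
\begin{align*}
|\langle\cE(U)-T_\Gamma^*f_0,r\rangle|&\le C\eps^{-3/2}\|r\|+C\eps^{-1}\|r\|_{L^2(\partial\Omega)}\\
&\le a(r,r)+2T^{-1}\|r\|^2+C(\eps^{-3}T+\eps^{-2}T^{1/2}).
\end{align*}
The second line uses $\|r\|_{L^2(\partial\Omega)}^2\le C\|r\|\|r\|_{H^1}\le CT^{1/2}(T^{-1}\|r\|^2+a(r,r))$. By \eqref{eq:decay},
$$
\int_0^T\|\nabla U\|_\infty\,dt\le M+C\eps^{-1}T,\qquad\|\xi(T)\|\le C\eps^{-1/2}(T/\eps^2)^{-5/4}+C\eps^{1/2}\le C\eps^{1/18}.
$$
The constants $C$ may depend on $W_0$. The constant $M$ depends only on $\lambda\zeta$ and $\beta$, and so not on $W_0$. For small $\eps$, inequality \eqref{eq:shadow} thus holds with $\|A_1\|_{L^1}\le M+3$ and $\|A_0\|_{L^1}\le C\eps^{1/9}$. Also
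$$
\|U(T)-v_1\|\le\|W_0-v_0\|+\eta/2+C\eps^{1/18}.
$$

\emph{Step 5: closing the wall at the final time.} Let $q_1$ be the trace on $J$ of the local stream function of $U$ that vanishes on $\partial\widetilde\Omega$. It is smooth, compactly supported in $J$, and zero near $t=0$. In $\Omega$, replace $U$ by $U-\varsigma(t)(U-\PP U)$, where the smooth function $0\le\varsigma\le1$ vanishes for $t\le T-t_1$ and equals one near $T$. The new field has flux $q=(1-\varsigma)q_1$. Its final value $\PP U(T)$ is at least as close to $v_1$ as $U(T)$. Since $\varsigma'$ multiplies a gradient, it does not enter $\cE$. For fixed $\eps$, the norms $\|A_0\|_{L^1}$ and $\|A_1\|_{L^1}$ therefore change by $O(t_1)$. Choose $W_0$ close to $v_0$ in terms of $M$ and $\eta$, then $\eps$, and then $t_1$. Lemma \ref{lem:shadow} concludes the proof.
\end{proof}

\subsection{Removal of the flux}
A small part of the flux can be carried along the wall inside a thin travelling wave. Let $(X,Y)\in(\R/2\pi\mathbb Z)\times(0,\infty)$ and $E^j_\rho=e^{-\rho Y}H^j$. Let $\dot E_\rho$ consist of the $\Theta\in E^8_\rho$ for which $\Theta$ and $\Theta_Y$ are independent of $X$ at $Y=0$. Put
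$$
\{\Theta,\Psi\}=\Theta_X\Psi_Y-\Theta_Y\Psi_X,\qquad\mathcal L=\Delta^2+\sigma\partial_X\Delta,\qquad\sigma=\pm\tfrac{15}8 .
$$

\begin{lem}[Travelling waves carrying a flux]\label{lem:cell}
There is $\rho>0$ such that, for either sign, there is a smooth curve $d\mapsto\Theta^d\in E^8_\rho$, defined near $d=0$, with
$$
\Theta^0=0,\qquad\mathcal L\Theta^d=\{\Theta^d,\Delta\Theta^d\},\qquad\Theta^d|_{Y=0}=\pm d^2 .
$$
Moreover, $\mathcal L_d\Psi:=\mathcal L\Psi-\{\Theta^d,\Delta\Psi\}-\{\Psi,\Delta\Theta^d\}$ is an isomorphism $\dot E_{\rho/2}\to E^4_{\rho/2}$.
\end{lem}

\begin{proof}
We first show that $\mathcal L:\dot E_\rho\to E_\rho^4$ is an isomorphism for all small $\rho>0$. On functions of $Y$ alone it is $\partial_Y^4$, which is inverted by integrating from infinity. On functions with zero mean in $X$, the boundary conditions read $\Theta=\Theta_Y=0$, and $\int\Theta\mathcal L\Theta=\int|\Delta\Theta|^2\ge c\|\Theta\|_{H^2}^2$. The Lax--Milgram lemma and elliptic regularity invert this part for $\rho=0$. Conjugation by $e^{\rho Y}$ perturbs it by $O(\rho)$.

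Let $p=(5\mp3i)/4$, so that $p^2=1-i\sigma$. Then $\Theta_*=\operatorname{Re}[(e^{-Y}-e^{-pY})e^{iX}]$ satisfies $\mathcal L\Theta_*=0$ and vanishes at $Y=0$. The implicit function theorem gives solutions $\Theta=A\Theta_*+O(A^2)$ of $\mathcal L\Theta=\{\Theta,\Delta\Theta\}$, smooth in $A$, with the correction in $\dot E_\rho$. Denote means in $X$ by brackets. Averaging the equation gives $\langle\Theta\rangle''''=\langle\Theta_X\Theta_Y\rangle''$, and hence $\langle\Theta\rangle''=\langle\Theta_X\Theta_Y\rangle$. Therefore
\begin{align*}
\Theta|_{Y=0}=\int_0^\infty Y\langle\Theta_X\Theta_Y\rangle\,dY&=\frac{A^2}2\operatorname{Im}\Bigl(\frac{p-1}{(p+1)^2}-\frac p{4(\operatorname{Re}p)^2}\Bigr)+O(A^3)\\
&=\pm\frac{A^2}{50}+O(A^3).
\end{align*}
This equals $\pm d^2$ for a smooth local coordinate $d=d(A)$. Finally, $\mathcal L_d$ is a small perturbation of $\mathcal L$.
\end{proof}

\begin{lem}[A small change of flux]\label{lem:step}
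There is $d_0>0$, depending only on $\Omega$, with the following property. Let $v$ be a $q$-trajectory, let $d\in C_c^\infty((0,T)\times J)$ satisfy $|d|\le d_0$, and let $\eta>0$. For either sign there is a $(q\pm\nu d^2)$-trajectory $\hat v$ with $\hat v(0)=v(0)$ and $\|\hat v(T)-v(T)\|<\eta$.
\end{lem}

\begin{proof}
\emph{Step 1: construction.} Let $\tilde v$ be a smooth field with flux $q$ and $\|\tilde v-v\|_{\cW_T}\le1$. Such fields approximate $v$ arbitrarily well. Below, $C$ may depend on $\tilde v$ and $d$, but not on $\eps$. Put
$$
X=\frac x\eps-\frac{\sigma\nu t}{\eps^2},\qquad Y=\frac y\eps,\qquad\psi=\nu\chi(y)\Bigl(\Theta^{d(t,x)}(X,Y)+\eps\Psi(t,x;X,Y)-\eps\Psi|_{Y=0}\Bigr).
$$
The profile $\Psi(t,x;\cdot)\in\dot E_{\rho/2}$ is chosen below; its trace $\Psi|_{Y=0}$ depends only on $(t,x)$. Let $\xi=\nabla^\perp\psi$ and $U=\tilde v+\xi$. The new terms in the momentum equation are $\mathcal R=\partial_t\xi-\nu\Delta\xi+(\xi\cdot\nabla)\xi+N_1(\tilde v,\xi)$, and
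$$
\curl\mathcal R=\partial_t\Delta\psi-\nu\Delta^2\psi+(\xi+\tilde v)\cdot\nabla\Delta\psi+\xi\cdot\nabla\curl\tilde v .
$$
Expand the metric coefficients and $\tilde v$ at $y=0$, writing $y=\eps Y$. The coefficient of $\eps^{-4}$ vanishes by Lemma \ref{lem:cell}. That of $\eps^{-3}$ is $-\nu^2\mathcal L_d\Psi+R_1$. Here $R_1$ collects the terms in $\Theta^d$ that contain one slow $x$-derivative, one curvature factor, or the factor $\tilde v|_{y=0}$. They involve at most four fast derivatives and one power of $Y$. So $R_1$ is a smooth function of $(t,x)$ with values in $E^4_{\rho/2}$, supported in $\operatorname{supp}d$. Take $\Psi=\nu^{-2}\mathcal L_d^{-1}R_1$.

Now $\xi$ is supported in the collar over $J$ and vanishes near $t=0$ and $t=T$. Since $\psi|_{y=0}=\pm\nu d^2$, the field $U$ has flux $q\pm\nu d^2$. The term $\eps\chi\Psi|_{Y=0}$ is $O(\eps)$ with all its derivatives, and derivatives of $\chi$ multiply the other profiles only where these are exponentially small. With $c=\rho/4$ and an absolute constant $C_0$ we obtain
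\begin{equation}\label{eq:bounds}
|\curl\mathcal R|\le C\eps^{-2}e^{-cy/\eps}+C\eps,\qquad|\nabla\xi|\le(C_0\nu d_0+C\eps)\eps^{-2}e^{-cy/\eps}+C\eps .
\end{equation}

\emph{Step 2: verification of \eqref{eq:shadow}.} Let $r\in V$. In the collar over $J$,
\begin{equation}\label{eq:hardy}
|r(x,y)|\le|T_\Gamma r(x)|+y^{1/2}\|\partial_yr(x,\cdot)\|_{L^2}.
\end{equation}
The integral of $\eps^{-2}e^{-cy/\eps}|r|^2$ over that collar is thus at most $C(\Omega)(\eps^{-1}\|T_\Gamma r\|_\Gamma^2+\|\nabla r\|^2)$. By \eqref{eq:bounds} and Korn's inequality we can fix $d_0=d_0(\Omega)$ so that, for all small $\eps$,
$$
|b(r,\xi,r)|\le\tfrac14a(r,r)+(1+\nu)\|r\|^2+C\eps^{-1}\|T_\Gamma r\|_\Gamma^2 .
$$
Write $r=\nabla^\perp\varphi$ in the same collar, with $\varphi=0$ on $J$. By \eqref{eq:hardy}, $|\varphi|\le y|T_\Gamma r|+y^{3/2}\|\partial_yr(x,\cdot)\|_{L^2}$. Hence
\begin{align*}
|(\mathcal R,r)|=|(\curl\mathcal R,\varphi)|&\le C\|T_\Gamma r\|_\Gamma+C\eps^{1/2}\|\nabla r\|\\
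&\le\tfrac14a(r,r)+\|r\|^2+\eps^{-1}\|T_\Gamma r\|_\Gamma^2+C\eps .
\end{align*}
With $C_*=C_*(\Omega,\nu)$ we also have
\begin{align*}
|b(r,\tilde v,r)|&\le\tfrac14a(r,r)+C_*(1+\|\nabla\tilde v\|^2)\|r\|^2,\\
|\langle\cE(\tilde v)-\cE(v),r\rangle|&\le\tfrac14a(r,r)+\|r\|^2+C_*\|\cE(\tilde v)-\cE(v)\|_{V'}^2 .
\end{align*}
Let $\cE(v)=T_\Gamma^*f$ and $f_0=f+(2\nu D(\xi)n)_\tau+\alpha\xi_\tau$. Then $\cE(U)-T_\Gamma^*f_0=\cE(\tilde v)-\cE(v)+\mathcal R$ on $V$. Adding the four estimates gives \eqref{eq:shadow}, with $\|A_1\|_{L^1}$ bounded independently of $\tilde v$ and $\eps$, and with
$$
\|A_0\|_{L^1}\le C_*\|\cE(\tilde v)-\cE(v)\|_{L^2(0,T;V')}^2+C\eps .
$$
Choose $\tilde v$ close to $v$, then $\eps$ small, and apply Lemma \ref{lem:shadow}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
Take the $q$-trajectory of Lemma \ref{lem:return}, with $\eta/2$ in place of $\eta$. Choose $\chi_1\in C_c^\infty((0,T)\times J)$ equal to one on $\operatorname{supp}q$, and set $d_\pm=N^{-1/2}(\chi_1\pm q/(4\nu))$. Then $q=N\nu(d_+^2-d_-^2)$, and $|d_\pm|\le d_0$ for a large integer $N$. Apply Lemma \ref{lem:step} $N$ times to subtract $\nu d_+^2$ and $N$ times to add $\nu d_-^2$, each time with tolerance $\eta/(4N)$. The result is a $0$-trajectory with the required end points.
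\end{proof}

\section{Exponential synchronisation}\label{sec:sync}

\subsection{Detectability and stabilisability}
\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Let $g\in H^k\setminus(\cX_1^k\cup\cX_2^k)$ and $R,\theta>0$. We claim that (i) and (ii) hold, with common $K$ and $\delta_0$, for all forces in an $L^2$ neighbourhood of $g$. Otherwise one of them fails with $K=j$ along sequences $g_j\to g$, $\delta_j\to0$ and $z_j\ne\tilde z_j$ in $B_R$. Solutions with index $j$ are computed with the force $g_j$. Passing to a subsequence, we may assume that
$$
z_j\rightharpoonup z,\qquad\tilde z_j\rightharpoonup\tilde z,\qquad d_j:=\|z_j-\tilde z_j\|\to d,\qquad(z_j-\tilde z_j)/d_j\rightharpoonup w_0 .
$$
For each $f\in\cF_1$, Assumption \ref{asu} and dominated convergence give $\|P_{\delta_j}f\|_{\cY_{\delta_j}}\to\|f\|_{\cF_1}$. By polarisation, $P_{\delta_j}^*P_{\delta_j}f\rightharpoonup f$.

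\emph{Step 1: failure of (i).} The fields $w_j=(S_\cdot z_j-S_\cdot\tilde z_j)/d_j$ satisfy
$$
\|w_j(1)\|>\theta+j\|P_{\delta_j}T_\Gamma w_j\|_{\cY_{\delta_j}} .
$$
By Lemma \ref{lem:comp} they converge well to a solution $w$ of \eqref{eq:hom}, with $l=1$ and the $g$-drift $(S_\cdot z+S_\cdot\tilde z)/2$. The traces converge strongly and the $P_{\delta_j}$ are uniformly bounded. Hence $T_\Gamma w=0$ and $\|w(1)\|\ge\theta$, which contradicts Proposition \ref{prop:uc}.

\emph{Step 2: failure of (ii) with $d>0$.} By Proposition \ref{prop:steer} we can steer $z$ arbitrarily close to $\tilde z$ in an arbitrarily short time, and then switch the stress off. By \eqref{eq:lip} and the continuity of $S_\cdot\tilde z$, some $f\in\cF_1$ satisfies $\|S_1(z,f)-S_1\tilde z\|<\theta d$. Lemma \ref{lem:comp} shows that $h=P_{\delta_j}f$ fulfils (ii) for large $j$, a contradiction.

\emph{Step 3: failure of (ii) with $d=0$.} Now $z=\tilde z$. Put $U=S_\cdot z$. We first show that the values $w(1)$ of the solutions of \eqref{eq:lin} with $w(0)=0$ are dense in $H$. Let $\phi_0\in H$ be orthogonal to them. Let $\phi$ solve \eqref{eq:hom} with $l=2$, drift $U(1-\cdot)$ and $\phi(0)=\phi_0$. For every $f$ vanishing near $t=0$,
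$$
0=(w(1),\phi_0)=\int_0^1(f(t),T_\Gamma\phi(1-t))_\Gamma\,dt .
$$
Thus $T_\Gamma\phi=0$, and Proposition \ref{prop:uc} gives $\phi_0=0$.

By linearity there is $f\in\cF_1$ for which the solution of \eqref{eq:lin} with $w(0)=w_0$ has $\|w(1)\|<\theta$. Put $h_j=d_jP_{\delta_j}f$. By Lemma \ref{lem:comp}, both $S_\cdot(z_j,P_{\delta_j}^*h_j)$ and $S_\cdot\tilde z_j$ converge well to $U$. Their difference divided by $d_j$ solves \eqref{eq:lin} with stress $P_{\delta_j}^*P_{\delta_j}f$, so it converges well to $w$. Hence $h_j$ fulfils (ii) for large $j$. This contradiction proves the claim.

\emph{Step 4: the set $\cG$.} Let $\cG_m$ be the $L^2$ interior of the set of forces for which (i) and (ii) hold with $R=m$, $\theta=1/m$ and some $K,\delta_0$. Set $\cG=\bigcap_{m\ge1}\cG_m$. By the claim, $\cG$ contains $H^k\setminus(\cX_1^k\cup\cX_2^k)$ for each $k$. By Lemma \ref{lem:meagre}, $\cG_m$ then meets every open ball of every $H^k$ in a non-empty open set, and this set contains smooth fields. So $\cG_m\cap C^\infty(\overline\Omega)$ is open and dense in $C^\infty(\overline\Omega)$, and Baire's theorem applies.
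\end{proof}

\subsection{The closed loop}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:ineq} with the radius $R'=3R+5\|g\|$ and $\theta=e^{-\gamma}/4$, and set $\mu_0=1+K^2/\theta^2$. Write
$$
e_j=\|z_j-u(j)\|,\qquad d_j=\|v(j)-z_j\| .
$$
The state $u(j)$ is a competitor in \eqref{eq:law2}, with cost $e_j^2$. Hence $\|\hat z_j-z_j\|\le e_j$ and $\|\cO_\delta\hat z_j-\cO_\delta u(j)\|_{\cY_\delta}\le\mu^{-1/2}e_j$. By (i),
\begin{equation}\label{eq:e}
e_{j+1}\le(2\theta+K\mu^{-1/2})e_j\le3\theta e_j .
\end{equation}
By \eqref{eq:lip}, $\|z_j\|\le R+\|g\|$. Suppose that $v(j)\in B_{R'}$, as is true for $j=0$. The control given by (ii) is a competitor in \eqref{eq:law1}, with cost at most $(K^2+\mu\theta^2)d_j^2\le2\mu\theta^2d_j^2$. Therefore
\begin{equation}\label{eq:h}
\|v(j+1)-S_1z_j\|\le2\theta d_j,\qquad\|h_j\|_{\cY_\delta}\le2\theta\sqrt\mu\,d_j .
\end{equation}
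It follows that $\|v(j+1)\|\le R+2\|g\|+\frac12(R'+R+\|g\|)=R'$. By induction, \eqref{eq:h} holds for all $j$. Using \eqref{eq:lip} again,
\begin{equation}\label{eq:d}
d_{j+1}\le2\theta d_j+\|S_1z_j-S_1\hat z_j\|\le2\theta d_j+Le_j .
\end{equation}
Since $d_0=0$, \eqref{eq:e} and \eqref{eq:d} give $e_j+d_j\le(1+L/\theta)(3\theta)^j\|v_0-u_0\|$. For $j\le t\le j+1$, \eqref{eq:lip} gives
$$
\|v(t)-u(t)\|\le L\bigl(d_j+e_j+C_P\|h_j\|_{\cY_\delta}\bigr).
$$
The theorem follows from \eqref{eq:h} and $3\theta<e^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Coercivity gives $\|S_tz\|\le e^{-\lambda_0t}\|z\|+\|g\|/\lambda_0$, so $u(j)\in B_R$ for large $j$. For $j\ge1$ we still have $\|z_j\|\le R+\|g\|$. Comparison with $h=0$ in \eqref{eq:law1} gives, for any $\mu$ and $\delta$,
$$
\|v(j+1)\|\le\|S_1v(j)\|+2\|S_1z_j\|\le e^{-\lambda_0}\|v(j)\|+3R+4\|g\| .
$$
Thus $v(j)\in B_{R'}$ for large $j$, where $R'=1+(3R+4\|g\|)/(1-e^{-\lambda_0})$ does not depend on $u_0$ or $v_0$. Choose $\mu_0,\delta_0$ as in the preceding proof, with this $R'$. Then \eqref{eq:e}--\eqref{eq:d} hold for large $j$, and the decay follows as before.
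\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Regularity estimates}
\begin{proof}[Proof of Lemma \ref{lem:reg}]
We use the classical regularity of the Stokes system with slip conditions, an instance of \cite{ADN}. If $Z\in V$ and $2(D(Z),D(\phi))+(Z,\phi)=(F,\phi)+\int_{\partial\Omega}f\phi_\tau$ for all $\phi\in V$, then
\begin{equation}\label{eq:adn}
\|Z\|_{H^{m+2}}\le C_m\bigl(\|F\|_{H^m}+\|f\|_{H^{m+1/2}(\partial\Omega)}\bigr)\qquad(m\ge0).
\end{equation}
Let $\mathcal S=L^2_{\rm loc}H^2\cap H^1_{\rm loc}L^2$ on the open time interval. The usual two-dimensional enstrophy estimate, with a cut-off in time, gives $u=S_\cdot z\in\mathcal S$. Both $N_l$ map $\mathcal S\times\mathcal S$ into $L^2_{\rm loc}L^2$. Suppose that $u,\dots,\partial_t^{j-1}u\in\mathcal S$. Then $\partial_t^ju\in L^2_{\rm loc}L^2$ solves the linearised equation with a source in $L^2_{\rm loc}L^2$. The same estimate, applied to difference quotients, gives $\partial_t^ju\in\mathcal S$. So $u$ is smooth in time with values in $H^2$. The argument applies equally to a solution $w$ of \eqref{eq:hom}.

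For $m\ge2$, $N_l$ maps $H^m\times H^m$ into $H^{m-1}$. Iterating \eqref{eq:adn} therefore gives smoothness with values in $H^{k+2}$ for $u$, and in $H^{k+3}$ for $w$. Finally, $Z=\nu u(t)-Gg$ has the data $F=\nu u-u_t-(u\cdot\nabla)u\in H^{k+1}$ and $f=-\alpha u_\tau\in H^{k+3/2}(\partial\Omega)$. Hence $Z\in H^{k+3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schauder}]
We use the dyadic method of \cite{Wang}. In some $\Omega_{r_0}$ write $w=\nabla^\perp\psi$, where $\psi$ is clamped, that is, $\psi$ and $\nabla\psi$ vanish on the boundary arc. The solution in $H^2_0(\Omega)$ of the biharmonic equation with a polynomial source is smooth. Subtracting it, we may assume that $\Delta^2\psi=O_0(r^s)$.

Let $r_j=2^{-j}r_0$, and let $\varphi_j\in H_0^2(\Omega_{r_j})$ solve $\Delta^2\varphi_j=\Delta^2\psi$. Poincar\'e's inequality gives $\|\nabla^m\varphi_j\|_{L^2}\le Cr_j^{s+5-m}$ for $m\le2$. The dilated domains $r_j^{-1}\Omega$ are uniformly smooth, so the local boundary estimates of \cite{ADN} extend this bound to $m\le4$ on $\Omega_{r_{j+1}}$. The functions $\psi_j=\psi-\varphi_j$ are biharmonic and clamped, and $\psi_{j+1}-\psi_j=\varphi_j-\varphi_{j+1}$. The same estimates give
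$$
|\nabla^m(\psi_{j+1}-\psi_j)|\le C_mr_j^{s+4-m}\quad\text{on }\Omega_{r_{j+2}}\qquad(m\ge0).
$$
For $m<s+4$, summation over larger indices shows that $\nabla^m\psi_j(0)$ converges, with error $Cr_j^{s+4-m}$. Let $p$ be the polynomial of degree less than $s+4$ whose derivatives at the origin are these limits. For $m>s+4$, summation over smaller indices gives $|\nabla^m\psi_j|\le C_mr_j^{s+4-m}$ on $\Omega_{r_{j+1}}$. By Taylor's formula, $|\nabla^m(\psi_j-p)|\le Cr_j^{s+4-m}$ there for $m\le4$. Adding $\varphi_j$ gives $\psi-p=O_4(r^{s+4})$, with the stated dependence of the constants.
\end{proof}

\subsection{An exceptional force on the disc}
\begin{proof}[Proof of Proposition \ref{prop:counter}]
\emph{Step 1: reduction to an ordinary differential equation.} Use polar coordinates $(r,\vartheta)$ and $s=\log r$. For a real $\omega\in C_c^\infty(-\infty,0)$ put
$$
U=\tfrac\nu2r^{-2}\omega(s)\,x^\perp,\qquad w=\nabla^\perp\operatorname{Re}\bigl(rf(s)e^{2i\vartheta}\bigr).
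$$
The field $-\nu\Delta w+N_1(U,w)$ has zero curl if
$$
f''''-10f''+9f=i\bigl(\omega(f''+2f'-3f)-(\omega''-2\omega')f\bigr).
$$
This holds for the first component $f$ of any solution of $X'=(A+i\omega B)X$ in $\C^4$, where, in terms of matrix units,
$$
A=E_{12}+E_{23}+E_{34}+10E_{32}-9E_{41},\qquad B=-E_{21}+2E_{31}+2E_{32}-3E_{41}.
$$
Off the support of $\omega$ we have $X=(f,f',f'',f'''-10f')$. Step 2 shows that every element of $SL_4(\C)$ is the transfer matrix of some smooth $\omega$ compactly supported in a finite open interval. We can thus arrange that $f$ is a non-zero multiple of $e^s$ near $-\infty$ and that $X(0)=(0,0,0,1)$. Then $w$ is smooth and non-zero, and it vanishes on $\partial\Omega$ with its gradient. The fields $U\pm w$ are steady solutions of \eqref{eq:ref} for $g=-\nu\Delta U+(U\cdot\nabla)U+(w\cdot\nabla)w$.

\emph{Step 2: transfer matrices.} We use the Lie saturation method, see \cite{Jur}. Let $\mathsf S$ be the semigroup of these transfer matrices, and let $\mathfrak g$ be the real Lie algebra generated by $A$ and $iB$. The set
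$$
\mathcal C=\{Z\in\mathfrak g:e^{tZ}\in\overline{\mathsf S}\text{ for all }t\ge0\}
$$
is a closed convex cone containing $A$ and $\pm iB$. Its edge $\mathfrak e=\mathcal C\cap(-\mathcal C)$ is a real Lie algebra, and $e^{\ad Y}\mathcal C\subset\mathcal C$ for $Y\in\mathfrak e$. With $N=E_{32}-E_{21}$ one computes
$$
(\ad B)^3A=-18E_{31},\quad[E_{31},A]=N,\quad[B,E_{31}]=[N,E_{31}]=0,\quad[iB,iN]=E_{31}.
$$
Taking the leading term of $e^{t\ad(iB)}A$ as $t\to\pm\infty$ gives $iE_{31}\in\mathfrak e$. Likewise $e^{t\ad(iE_{31})}A$ gives $iN\in\mathfrak e$. So the complex space $\mathfrak i=\mathfrak e\cap i\mathfrak e$ contains $E_{31}$.

Let $Y\in\mathfrak i$ and $Z\in\mathcal C$, and let $\varphi$ be a real linear functional that is non-negative on $\mathcal C$. The function $z\mapsto\varphi(e^{z\ad Y}Z)$ is harmonic and non-negative on $\C$, hence constant. By duality of cones, $[Y,Z]\in\mathfrak i$. Thus $\mathfrak i$ is invariant under the complex Lie algebra generated by $A$ and $B$. That algebra contains $E_{31}$ and $N$, as well as
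$$
M=[N,A]-10E_{31}=\operatorname{diag}(1,-2,1,0),\qquad[N,M]=-3(E_{21}+E_{32}).
$$
It therefore contains $E_{21}$, $E_{32}$, $E_{41}$ and $E_{12}+E_{23}+E_{34}$. The last three summands are eigenvectors of $\ad M$ with distinct eigenvalues, so the algebra is $\mathfrak{sl}_4(\C)$. This algebra is simple. Hence $\mathfrak i=\mathfrak g=\mathfrak{sl}_4(\C)$, and $\mathsf S$ is dense in $SL_4(\C)$.

Since $\mathfrak g=\mathfrak{sl}_4(\C)$, Krener's theorem \cite{Jur} gives real constants $\omega_1,\dots,\omega_{30}$ such that $(t_j)\mapsto\prod e^{t_j(A+i\omega_jB)}$ is a local diffeomorphism at a point with all $t_j>0$. Replace each $\omega_j$ by $\omega_j\chi(\cdot/t_j)$, with $\chi\in C_c^\infty(0,1)$ close to one in $L^1$. This changes the map by a locally uniformly small amount, so by degree theory $\mathsf S$ has interior points. For any $Z\in SL_4(\C)$, the open set $Z(\operatorname{int}\mathsf S)^{-1}$ meets $\mathsf S$. Therefore $Z\in\mathsf S$.
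\end{proof}

\begin{thebibliography}{99}
\bibitem{ADN} S. Agmon, A. Douglis and L. Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, II}, Comm. Pure Appl. Math. 12 (1959), 623--727; 17 (1964), 35--92.
\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, \emph{Continuous data assimilation using general interpolant observables}, J. Nonlinear Sci. 24 (2014), 277--304.
\bibitem{BCD} M. Badra, F. Caubet and J. Dard\'e, \emph{Stability estimates for Navier--Stokes equations and application to inverse problems}, arXiv:1609.03819.
\bibitem{BBJ} A. Biswas, Z. Bradshaw and M. S. Jolly, \emph{Data assimilation for the Navier--Stokes equations using local observables}, arXiv:2008.06949.
\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, \emph{Corners always scatter}, Comm. Math. Phys. 331 (2014), 725--753.
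\bibitem{Coron} J.-M. Coron, \emph{On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions}, ESAIM Control Optim. Calc. Var. 1 (1996), 35--75.
\bibitem{CMS} J.-M. Coron, F. Marbach and F. Sueur, \emph{Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions}, arXiv:1612.08087.
\bibitem{DP} G. Del Sarto and B. Priyasad, \emph{Continuous data assimilation for the 2D Navier--Stokes equations from partial tangential boundary observations}, arXiv:2607.23707.
\bibitem{Fabre} C. Fabre, \emph{Uniqueness results for Stokes equations and their consequences in linear and nonlinear control problems}, ESAIM Control Optim. Calc. Var. 1 (1996), 267--302.
\bibitem{HHLZ} F. Huang, J. Huang, Z. Liu and Y. Zhuo, \emph{Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations}, arXiv:2612.44243.
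\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, \emph{Global controllability of the Navier--Stokes equations with a scalar control}, arXiv:2612.48905.
\bibitem{Jur} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.
\bibitem{LPT} I. Lasiecka, B. Priyasad and R. Triggiani, \emph{Uniform stabilization of 3D Navier--Stokes equations in critical Besov spaces with finite dimensional, tangential-like boundary, localized feedback controllers}, arXiv:2011.03825.
\bibitem{LDT} F.-X. Le Dimet and O. Talagrand, \emph{Variational algorithms for analysis and assimilation of meteorological observations: theoretical aspects}, Tellus 38A (1986), 97--110.
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang and P. Zhang, \emph{Small time global controllability of Navier--Stokes equations}, arXiv:2612.24492.
\bibitem{RMD} J. B. Rawlings, D. Q. Mayne and M. M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed., Nob Hill, 2017.
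\bibitem{Wang} X.-J. Wang, \emph{Schauder estimates for elliptic and parabolic equations}, Chinese Ann. Math. Ser. B 27 (2006), 637--642.
\end{thebibliography}

\end{document}
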